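\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage[colorlinks]{hyperref}
\usepackage{cite}

\begin{document}

\title{A short proof of the recursion for the smallest eigenvalue density of the $\beta$-Wishart-Laguerre ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Wishart-Laguerre ensemble with weight $\lambda^\alpha e^{-\beta\lambda/2}$ and any $\beta>0$, Kumar, extending work of Edelman, obtained a three-term differential recursion which raises $\alpha$ by one in the density of the smallest eigenvalue. It gives the density explicitly when $\alpha$ is a non-negative integer. We show that this recursion is the derivative of a two-term identity, the $n$-dimensional version of the relation $\Gamma(\alpha+1,x)=\alpha\Gamma(\alpha,x)+x^\alpha e^{-x}$ for the incomplete gamma function. The identity comes from a single integration by parts of Aomoto's type in which the boundary term is kept. The proof covers every dimension, every $\beta>0$ and non-integer as well as integer $\alpha$. For non-negative integer $\alpha$ the same identity supplies the normalization constant without Selberg's integral, and the distribution function without further integration. In that case we also recover the moments and the fixed trace density.
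\end{abstract}

\section{Introduction}

The smallest eigenvalue of a Wishart matrix measures how far a Gaussian data matrix is from losing rank. Its law enters the study of condition numbers~\cite{Edelman1989} and of the low-lying spectrum of Dirac operators, and, once the trace is fixed, the study of entanglement in random pure states~\cite{MBL2008,KSA2017}. A recent account of applications at this edge of the spectrum is given in~\cite{FRS2026}.

Exact formulas for the density involve determinants~\cite{FH1994}, Pfaffians~\cite{NF1998}, hypergeometric functions of matrix argument~\cite{Forrester1994} or multivariate Laguerre polynomials~\cite{Jeong2025}, depending on the parameters. For explicit computation it is convenient to use instead a recursion in the exponent $\alpha$ of the weight $\lambda^\alpha e^{-\beta\lambda/2}$. Such a recursion was found by Edelman for $\beta=1$~\cite{Edelman1989,Edelman1991}, by Kumar, Sambasivam and Anand for $\beta=2$~\cite{KSA2017}, and by Kumar for all $\beta>0$~\cite{Kumar2019}. Their proofs first fix the smallest eigenvalue at $x$ and shift the others by $x$. Integration by parts then acts on powers of $\lambda_j+x$ and produces a two-index family of integrals containing the exponents $\alpha$, $\alpha-1$ and $\alpha-2$. The members containing $\alpha-2$ are not wanted, and have to be eliminated.

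The other known route is through Forrester's differential-difference equation for Selberg correlation integrals~\cite{Forrester1993}, see also~\cite[\S4.6.4]{Forrester2010} and~\cite{FR2012}, whose $\beta=1$ form goes back to Davis~\cite{Davis1972}. It is derived by integration by parts in Jacobi-weight integrals whose integrands again depend on $x$. Its Laguerre limit~\cite{FT2019} has a free parameter, and one value of this parameter gives Kumar's recursion. Later computations of marginal eigenvalue distributions rely on this general equation~\cite{FK2019,FK2024}.

Here we give a direct proof of Kumar's theorem. We keep all $n$ eigenvalues and integrate them over $(x,\infty)$, so that $x$ occurs only in the domain. On this domain we perform the integration by parts with which Aomoto evaluated Selberg's integral~\cite{Aomoto1987}, in its Laguerre form (see also~\cite[chapter 17]{Mehta2004}). The outcome is Aomoto's two-term relation with one additional boundary term, and its derivative in $x$ is the required recursion. There is only one running index, the exponent $\alpha-2$ does not arise in the integration by parts, and no limit is taken. The symmetry argument within the integration by parts is Aomoto's, and versions of it are used in the earlier proofs. Our contribution is the observation that the three-term recursion has this two-term primitive, which we have not seen in the literature. We do not rederive the equation of~\cite{Forrester1993} for general values of its parameters.

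Section~\ref{SecEns} fixes the notation, and sections~\ref{SecRec} and~\ref{SecMom} state the results. The complete proof of the recursion is in appendix A. The normalization constant and the distribution function are obtained in appendix B.

\section{$\beta$-Wishart-Laguerre ensemble}
\label{SecEns}

\subsection{Unrestricted trace ensemble}

Let $\beta>0$ and $\alpha>-1$. The ensemble is the probability density
\begin{equation}
\label{JPD}
P(\lambda_1,\ldots,\lambda_n)=C_{n,\alpha,\beta}\,|\Delta_n|^\beta\prod_{j=1}^n\lambda_j^\alpha e^{-\beta\lambda_j/2}
\end{equation}
on $(0,\infty)^n$, where $\Delta_n=\prod_{j<k}(\lambda_k-\lambda_j)$. With $\gamma=n(\alpha+1)+\beta n(n-1)/2$, the Laguerre form of Selberg's integral~\cite{Mehta2004,Forrester2010} states that
\begin{equation}
\label{Selberg}
C_{n,\alpha,\beta}=\left(\frac{\beta}{2}\right)^{\gamma}\prod_{j=0}^{n-1}\frac{\Gamma(\beta/2+1)}{\Gamma(\beta(j+1)/2+1)\,\Gamma(\beta j/2+\alpha+1)}.
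\end{equation}
We use~(\ref{Selberg}) only to write one constant in closed form when $\alpha$ is not an integer. It plays no part in the proof of the recursion. For $n=1$, (\ref{JPD}) is a gamma density and the recursion is empty, so we take $n\geq2$ throughout.

\subsection{Fixed trace ensemble}

Put $T=\lambda_1+\cdots+\lambda_n$ and $\mu_j=\lambda_j/T$. The law of $\mu=(\mu_1,\ldots,\mu_n)$ is the fixed trace ensemble. The change of variables has Jacobian $T^{n-1}$, so it turns~(\ref{JPD}) into a constant multiple of
\begin{equation}
\label{polar}
T^{\gamma-1}e^{-\beta T/2}\times\prod_{j<k}|\mu_k-\mu_j|^\beta\prod_{j=1}^n\mu_j^\alpha,\qquad \sum_{j=1}^n\mu_j=1.
\end{equation}
Thus $T$ is a gamma variable independent of $\mu$.

\section{Probability density of the smallest eigenvalue: Recursion relation}
\label{SecRec}

Let $\langle\,\cdot\,\rangle_\Lambda$ denote the average over the ensemble~(\ref{JPD}) with $n-1$ variables and with $\alpha$ replaced by $\beta$. For $x>0$ and any real $\alpha$ define
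\begin{equation}
\label{g}
g_{n,\alpha,\beta}(x)=\Bigg\langle\prod_{j=1}^{n-1}(\lambda_j+x)^\alpha\Bigg\rangle_{\!\Lambda}.
\end{equation}
The result to be proved is the following.

\medskip\noindent
{\bf Theorem} (Kumar~\cite{Kumar2019}). Let $n\geq2$, $\beta>0$ and $x>0$. For $\alpha>-1$ the smallest eigenvalue of~(\ref{JPD}) has density
\begin{equation}
\label{f}
f(x)=c_{n,\alpha,\beta}\,x^\alpha e^{-\beta nx/2}\,g_{n,\alpha,\beta}(x),
\end{equation}
where
\begin{equation}
\label{c}
c_{n,\alpha,\beta}=n\left(\frac{\beta}{2}\right)^{n\alpha+1}\prod_{j=0}^{n-1}\frac{\Gamma(\beta j/2+1)}{\Gamma(\beta j/2+\alpha+1)}.
\end{equation}
For every real $\alpha$, the following steps lead from $g_{n,\alpha-1,\beta}$ to $g_{n,\alpha,\beta}$.

\medskip\noindent
{\bf I.} Begin with $S_{-1}=0$ and $S_0=g_{n,\alpha-1,\beta}(x)$.

\noindent
{\bf II.} For $i=1,\ldots,n-1$ compute
\begin{equation}
\label{rec}
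\fl
S_i=\left(x+\frac{2\alpha}{\beta}+n-i+1\right)S_{i-1}-\frac{2x}{\beta(n-i)}S_{i-1}'+x(i-1)\left(1+\frac{2\alpha}{\beta(n-i)}\right)S_{i-2}.
\end{equation}

\noindent
{\bf III.} Then $S_{n-1}=g_{n,\alpha,\beta}(x)$.

\medskip
A prime denotes $d/dx$. Equations~(\ref{f}) and~(\ref{rec}) are proved in appendix A, and the value~(\ref{c}) in appendix B. The constant in~\cite{Kumar2019} becomes~(\ref{c}) on cancelling a factor $\Gamma(\beta n/2+1)$.

Since $g_{n,0,\beta}=1$, a non-negative integer $\alpha$ is reached in $\alpha$ passes through the scheme. In that case~(\ref{g}) is a monic polynomial of degree $\alpha(n-1)$, and the scheme determines the coefficients in
\begin{equation}
\label{kappa}
f(x)=e^{-\beta nx/2}\sum_{j=\alpha}^{n\alpha}\kappa_jx^j.
\end{equation}
For Wishart matrices formed from $n\times m$ Gaussian matrices with $m\geq n$, one has $\alpha=\beta(m-n+1)/2-1$. This is a non-negative integer for $\beta=2$, for $\beta=4$, and for $\beta=1$ with $m-n$ odd. For $\beta=1$ with $m-n$ even the scheme applies too, and is started from $g_{n,-1/2,1}$, which was evaluated in~\cite{Edelman1989,Edelman1991}.

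The proof also gives a use for the intermediate functions $S_i$. Let $Q_\alpha(x)$ be the probability that all eigenvalues in~(\ref{JPD}) exceed $x$, and write $(a)_k=a(a+1)\cdots(a+k-1)$. We show in appendix B that, for $\alpha>0$,
\begin{equation}
\label{Q}
Q_\alpha(x)=Q_{\alpha-1}(x)+\frac{2c_{n,\alpha,\beta}}{\beta n}\,x^\alpha e^{-\beta nx/2}\sum_{i=0}^{n-1}\left(\frac{2\alpha}{\beta}\right)_{n-1-i}S_i(x).
\end{equation}
As $Q_0(x)=e^{-\beta nx/2}$, for integer $\alpha$ one computation yields both the density and the distribution function.

For example, take $n=3$, $\beta=4$ and $\alpha=1$. Then $S_0=1$, $S_1=x+7/2$, $S_2=x^2+7x+35/4$ and $c_{3,1,4}=16/5$. Equations~(\ref{f}) and~(\ref{Q}) give
\begin{eqnarray*}
f(x)=\frac{16}{5}\,x\left(x^2+7x+\frac{35}{4}\right)e^{-6x},\\
Q_1(x)=\left(1+6x+4x^2+\frac{8}{15}x^3\right)e^{-6x},
\end{eqnarray*}
and indeed $f=-Q_1'$.

\section{Moments of the smallest eigenvalue and the fixed trace density}
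\label{SecMom}

For completeness we deduce the moment and fixed trace formulas of~\cite{Kumar2019}; for $\beta=1$ see also~\cite{AV2011}. Let $\alpha$ be a non-negative integer and ${\rm Re}\,\eta>-\alpha-1$. Integrating~(\ref{kappa}) term by term gives
\begin{equation}
\langle\lambda_{\min}^\eta\rangle=\sum_{j=\alpha}^{n\alpha}\kappa_j\,\Gamma(j+\eta+1)\left(\frac{2}{\beta n}\right)^{j+\eta+1}.
\end{equation}
By~(\ref{polar}), $\lambda_{\min}=T\mu_{\min}$ is a product of independent factors, and $\langle T^\eta\rangle=(2/\beta)^\eta\,\Gamma(\gamma+\eta)/\Gamma(\gamma)$. Hence
\begin{equation}
\label{momF}
\langle\mu_{\min}^\eta\rangle=\frac{\Gamma(\gamma)}{\Gamma(\gamma+\eta)}\sum_{j=\alpha}^{n\alpha}\kappa_j\left(\frac{2}{\beta}\right)^{j+1}\frac{\Gamma(j+\eta+1)}{n^{j+\eta+1}}.
\end{equation}
It follows that $\mu_{\min}$, which lies in $[0,1/n]$, has on this interval the density
\begin{equation}
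\label{fF}
f_F(x)=\Gamma(\gamma)\sum_{j=\alpha}^{n\alpha}\kappa_j\left(\frac{2}{\beta}\right)^{j+1}\frac{x^j(1-nx)^{\gamma-j-2}}{\Gamma(\gamma-j-1)}.
\end{equation}
To see this, note that $\gamma-j-1>0$ for $j\leq n\alpha$, so Euler's beta integral shows that~(\ref{fF}) has the moments~(\ref{momF}). A finite signed measure on a compact interval is determined by its moments.

\section{Summary and Conclusion}

We have proved the recursion for the smallest eigenvalue density, for all $\beta>0$, from two relations between integrals over $(x,\infty)^n$. One records which eigenvalue is the smallest. The other is Aomoto's relation with its boundary term. Differentiating the second gives the recursion, iterating it gives the distribution function, and letting $x\to0$ in it gives the normalization constant for non-negative integer $\alpha$.

\appendix

\section{Proof of the recurrence scheme}

Fix a real $\alpha$ and write $\theta=\beta/2$. For $0\leq i\leq n$ and $x>0$ let
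\begin{equation}
\label{wE}
\fl
w_i=\lambda_1\cdots\lambda_i\,|\Delta_n|^\beta\prod_{j=1}^n\lambda_j^{\alpha-1}e^{-\theta\lambda_j},\qquad
E_i(x)=\int_{(x,\infty)^n}w_i\,d\lambda_1\cdots d\lambda_n.
\end{equation}
For $i<n$ let $h_i(x)$ be the integral of $w_i$ over the face $\lambda_n=x$ of this domain, and put $h_{-1}=h_n=0$. The function $w_i$ is symmetric in its first $i$ variables and in its last $n-i$ variables, and $w_i=\lambda_iw_{i-1}$. Therefore
\begin{equation}
\label{face}
\int_{{\rm face}\ \lambda_k=x}w_i=\cases{h_i(x)&if $k>i$,\\ x\,h_{i-1}(x)&if $k\leq i$.}
\end{equation}
For $0\leq i<n$, shifting the $n-1$ integration variables by $x$ gives
\begin{equation}
\label{hS}
\fl
h_i(x)=\frac{x^{\alpha-1}e^{-n\theta x}}{C_{n-1,\beta,\beta}}\,S_i(x),\qquad
S_i(x):=\Bigg\langle\prod_{j=1}^{i}(\lambda_j+x)\prod_{j=1}^{n-1}(\lambda_j+x)^{\alpha-1}\Bigg\rangle_{\!\Lambda}.
\end{equation}
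These $S_i$ are smooth for $x>0$, because each $x$-derivative of the averaged quantity grows at most polynomially in $\lambda$, locally uniformly in $x$. By~(\ref{g}), $S_0=g_{n,\alpha-1,\beta}$ and $S_{n-1}=g_{n,\alpha,\beta}$. To prove the scheme it is thus enough to show that they satisfy~(\ref{rec}).

\medskip\noindent
{\it The smallest coordinate.} Split the integral $E_i(x)$ according to which coordinate is the smallest, and call its value $t$. By~(\ref{face}), $E_i(x)=\int_x^\infty[(n-i)h_i(t)+i\,t\,h_{i-1}(t)]\,dt$, that is,
\begin{equation}
\label{one}
-E_i'=(n-i)\,h_i+i\,x\,h_{i-1},\qquad 0\leq i\leq n.
\end{equation}
For $\alpha>-1$ we have $Q_\alpha=C_{n,\alpha,\beta}E_n$, so $f=nC_{n,\alpha,\beta}\,x\,h_{n-1}$. This is~(\ref{f}), with $c_{n,\alpha,\beta}=nC_{n,\alpha,\beta}/C_{n-1,\beta,\beta}$.

\medskip\noindent
{\it Integration by parts.} For $1\leq i\leq n$, integrate
\begin{equation}
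\label{dw}
\frac{\partial w_i}{\partial\lambda_i}=\alpha\,w_{i-1}-\theta\,w_i+\beta\sum_{k\neq i}\frac{w_i}{\lambda_i-\lambda_k}
\end{equation}
over $(x,\infty)^n$. Every term is absolutely integrable, since the only singular factors are $|\lambda_i-\lambda_k|^{\beta-1}$ with $\beta>0$. As a function of $\lambda_i$, $w_i$ is continuous, is smooth away from finitely many points, and vanishes at infinity. The left side therefore gives $-x\,h_{i-1}$, by~(\ref{face}).

In the $k$th term of the sum, exchange $\lambda_i$ and $\lambda_k$. If $k<i$, the term changes sign, so its integral is zero. If $k>i$, the term is $w_{i-1}\lambda_i/(\lambda_i-\lambda_k)$. It adds up with its image to $w_{i-1}$, so its integral is $E_{i-1}/2$. Hence
\begin{equation}
\label{two}
\theta E_i=[\alpha+\theta(n-i)]\,E_{i-1}+x\,h_{i-1},\qquad 1\leq i\leq n.
\end{equation}

\medskip\noindent
{\it The recursion.} Let $1\leq i\leq n-1$ and $q=n-i$. Apply $-d/dx$ to~(\ref{two}) and use~(\ref{one}):
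\[
\fl
\theta\,[\,q\,h_i+i\,x\,h_{i-1}]=(\alpha+\theta q)\,[(q+1)\,h_{i-1}+(i-1)\,x\,h_{i-2}]-(x\,h_{i-1})'.
\]
Dividing by the prefactor in~(\ref{hS}) turns each $h_j$ into $S_j$, and $(xh_{i-1})'$ into $(\alpha-n\theta x)S_{i-1}+xS_{i-1}'$. Since $(\alpha+\theta q)(q+1)-\alpha=q[\alpha+\theta(q+1)]$, we obtain
\[
\fl
\theta q\,S_i=q\,[\theta x+\alpha+\theta(q+1)]\,S_{i-1}-x\,S_{i-1}'+(\alpha+\theta q)(i-1)\,x\,S_{i-2}.
\]
Division by $\theta q$ gives~(\ref{rec}). \hfill$\square$

\section{Proof of equations~(\ref{c}) and~(\ref{Q})}

Let $\alpha>0$. Applying~(\ref{two}) for $i=n,n-1,\ldots,1$ gives
\begin{equation}
\label{iter}
E_n=(\alpha/\theta)_n\,E_0+\frac{x}{\theta}\sum_{i=0}^{n-1}(\alpha/\theta)_{n-1-i}\,h_i,
\end{equation}
where $E_n=Q_\alpha/C_{n,\alpha,\beta}$ and $E_0=Q_{\alpha-1}/C_{n,\alpha-1,\beta}$. For $0<x\leq1$ we have $(\lambda+x)^{\alpha-1}\leq\lambda^{\alpha-1}+(\lambda+1)^{\alpha-1}$, so each $S_i$ stays bounded as $x\to0$. By~(\ref{hS}), $xh_i\to0$, and~(\ref{iter}) becomes in the limit
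\begin{equation}
\label{Cratio}
C_{n,\alpha-1,\beta}=(\alpha/\theta)_n\,C_{n,\alpha,\beta}.
\end{equation}
Multiplying~(\ref{iter}) by $C_{n,\alpha,\beta}$ and using~(\ref{Cratio}) and~(\ref{hS}) proves~(\ref{Q}).

For $\alpha=0$, equation~(\ref{f}) reads $f(x)=c_{n,0,\beta}\,e^{-n\theta x}$, which forces $c_{n,0,\beta}=n\theta$. The ratio $c_{n,\alpha,\beta}/C_{n,\alpha,\beta}$ does not depend on $\alpha$, so
\begin{equation}
\label{cratio}
c_{n,\alpha,\beta}=n\theta\,C_{n,\alpha,\beta}/C_{n,0,\beta},\qquad\alpha>-1.
\end{equation}
For a non-negative integer $\alpha$, repeated use of~(\ref{Cratio}) now yields
\[
c_{n,\alpha,\beta}=n\theta\prod_{r=1}^{\alpha}\prod_{j=0}^{n-1}\frac{\theta}{r+j\theta},
\]
which is~(\ref{c}). For the remaining $\alpha>-1$, (\ref{c}) follows on inserting~(\ref{Selberg}) in~(\ref{cratio}). \hfill$\square$

\end{document}
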